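\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Id}{Id}
\newcommand{\bigpart}[1]{\par\bigskip\centerline{\large\it #1}\nopagebreak}

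\title[A Helly theorem for local controllability]{Secondary sub-distributions and\\ a Helly theorem for local controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B03, 34H05}
\keywords{Small time local controllability; secondary distribution; good points; Helly number}

\begin{document}

\begin{abstract}
Let $\dot q=f(q,w)$ be an autonomous real analytic control system with $f(0,0)=0$ and with controls $w=(w^\alpha)$ in an open neighbourhood of $0\in\bR^m$. A set of controls is called {\it good} if the subsystem in which all other controls vanish is small time locally controllable at the origin, within its own orbit and by arbitrarily small controls. Assume that the secondary distribution of the system has depth at most $\mu$ at the origin. We prove that if all sets of at most $\max\{\lfloor\mu/2\rfloor,\mu-4\}$ controls are good, then the set of all controls is good. If the Lie algebra rank condition also holds, the system is therefore small time locally controllable. We then show that this number cannot be lowered for any $\mu\geq2$, even for polynomial systems which are affine in the controls.
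\end{abstract}
\maketitle

\section{Introduction}

A system without drift can move back and forth along the orbit of each of its control fields, and the Chow--Rashevski\u\i\ Theorem turns this property of the single controls into local controllability of the whole system. In the presence of a drift this passage fails. Giannotti, Spiro and Zoppello \cite{GSZ1,GSZ2} recovered a part of it. They attach to a real analytic system a {\it secondary distribution}, and to each control a {\it secondary sub-distribution}. When the first has depth two, their second criterion derives local controllability from an involutivity property of some of the sub-distributions. This suggests a question of Helly type: {\it for a system of depth $\mu$, how many controls must be examined at a time in order to deduce the controllability of the system from that of its subsystems?} In this paper we determine this number for every $\mu$, at the equilibria of autonomous real analytic systems.

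To state the results, let
\begin{equation}\label{sys}
\dot q=f(q,w)\ ,\qquad q\in\bR^n\ ,\quad w\in\cK\ ,\qquad f(0,0)=0\ ,
\end{equation}
where $f$ is real analytic and $\cK\subset\bR^m$ is an open neighbourhood of $0$. On $\cN:=\bR^n\times\cK$ consider the vector fields
\begin{equation}\label{gen}
\bT=f^i(q,w)\frac{\partial}{\partial q^i}\ ,\qquad W_\alpha=\frac{\partial}{\partial w^\alpha}\ ,\qquad W_\alpha^{(\ell)}=\ad_\bT^\ell W_\alpha\quad(\ell\geq0)\ .
\end{equation}
The $W^{(\ell)}_\alpha$ are the {\it generators} of the secondary distribution of \cite{GSZ1}; the time variable is omitted because \eqref{sys} is autonomous. Let $E\subset\bR^{n+m}$ be the span of the values at $0$ of the generators and of their iterated Lie brackets. The {\it depth} of the system is the least $\mu\geq1$ such that brackets of at most $\mu$ generators suffice to span $E$. The equality $E=\bR^{n+m}$ is the Lie algebra rank condition. For a system $\dot q=f_0+\sum w^\alpha f_\alpha$, the depth counts the factors $f_1,\ldots,f_m$ in a bracket and ignores the factors $f_0$.

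For $I\subset[m]:=\{1,\ldots,m\}$, let $\bR^I\subset\bR^m$ be the corresponding coordinate subspace and $\cO_I$ the orbit through $0$ of the fields $f(\cdot,w)$, with $w\in\bR^I$ small. We say that $I$ is {\it good} if, for all $T,\rho>0$, the points reached from $0$ at time $T$ by measurable controls with values in $\bR^I$ and $\|w\|_\infty\leq\rho$ include a neighbourhood of $0$ in the manifold $\cO_I$. For $I=[m]$ this is the $\bT$-goodness of \cite{GSZ1}, with small times and small controls (Remark \ref{remgood}). Under the rank condition, it is the usual small time local controllability. Set
\[
\fh(\mu):=\max\big\{\lfloor\mu/2\rfloor\,,\ \mu-4\big\}\ .
\]

\begin{thA}
Assume that the system \eqref{sys} has depth at most $\mu$ and that every $I\subset[m]$ with $|I|\leq\fh(\mu)$ is good. Then $[m]$ is good. In particular, if $E=\bR^{n+m}$, the system is small time locally controllable at the origin.
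\end{thA}

The number $\fh(\mu)$ depends neither on $n$ nor on $m$. Our second result is that it is optimal.

\begin{thB}
For every $\mu\geq2$ there is a polynomial system \eqref{sys}, affine in the controls, of depth at most $\mu$ and with $E=\bR^{n+m}$, for which every $I$ with $|I|<\fh(\mu)$ is good, but which is not small time locally controllable at the origin.
\end{thB}

The term $\lfloor\mu/2\rfloor$ is the one suggested by the classical theory. Sussmann's theorem \cite{Su2}, in its simplest form, asks that each bracket which is even in every control field be compensated by brackets with fewer control fields. Such a bracket, if it has at most $\mu$ control factors, involves at most $\mu/2$ different controls. So this particular {\it sufficient condition} passes from the subsystems with $\lfloor\mu/2\rfloor$ controls to the whole system. Theorems A and B show that controllability itself behaves in this way for $\mu\leq8$, and for no larger $\mu$.

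The difficulty is that nothing is known about the reason why a subsystem is good. Sussmann's condition has been much extended, among others by Agrachev and Gamkrelidze \cite{AG}, by Bianchini and Stefani \cite{BS} and recently by Beauchard and Marbach \cite{BM}; see \cite{Ma} for a survey. These conditions require certain brackets to be compensated by others of lower weight. They are not necessary, since controllability may also come from a competition between two bad brackets \cite[\S1.3.2]{BM}. Obstructions for systems with several controls are given in \cite{GLMP,Gh,BM}. We know of no earlier result which, at arbitrary depth, assumes only the controllability of the subsystems.

Several of our tools are classical. We use Krener's maximal rank argument \cite{Kr}, the normal self-reachability of controllable systems \cite{Gr}, and cones of variations as in \cite{BS}. Perturbing a closed trajectory is the idea of Coron's return method \cite{Co}. The use of sign changes to cancel odd terms comes from \cite{Su1,Su2}, and the repetition of a control pattern from \cite{Ka,AG}. Here the last two devices are combined with the Cayley--Hamilton Theorem, which gives exact cancellations with bounded coefficients.

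The paper has three parts. Part I (\S\ref{s2}) describes the good sets in terms of loops. In Part II we construct deformations of loops (\S\ref{s3}) and prove a criterion for goodness which implies Theorem A (\S\ref{s4}). Part III contains the proof of Theorem B (\S\ref{s5}) and some closing comments (\S\ref{s6}). Two technical lemmas are proved in the appendices.

\bigpart{PART I}
\section{Stepped paths, loops and good sets of controls}\label{s2}

\subsection{Stepped paths and regular paths}
In this subsection $(\bT,W_1,\ldots,W_m)$ is an arbitrary family of real analytic vector fields on a real analytic manifold $\cX$. The flow of a field $X$ is denoted by $\Phi^X_s$. For $I\subset[m]$, let $\fg_I$ be the Lie algebra generated by the fields $\ad_\bT^\ell W_\alpha$ with $\alpha\in I$, $\ell\geq0$.

We use the following standard facts (\cite{Na}, \cite{SJ}, \cite[Ch.~5]{AS}). The manifold $\cX$ is partitioned into immersed submanifolds, the {\it leaves} of $\fg_I$, whose tangent spaces are the spaces $\fg_I|_x$. A smooth map into $\cX$ with values in a leaf is smooth as a map into that leaf. The flows of the fields of $\fg_I$ preserve each leaf. Since $[\bT,\fg_I]\subset\fg_I$, the flow of $\bT$ locally maps leaves onto leaves. In particular $\bT$ is tangent to any leaf which contains one of its zeros.

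An {\it $I$-path} is a composition
\begin{equation}\label{path}
u=\Phi^\bT_{t_p}\circ\Phi^{W_{\alpha_p}}_{s_p}\circ\cdots\circ\Phi^\bT_{t_1}\circ\Phi^{W_{\alpha_1}}_{s_1}\circ\Phi^\bT_{t_0}\ ,\qquad t_j\geq0\ ,\quad\alpha_j\in I\ .
\end{equation}
We regard it both as a list of data and as a local diffeomorphism, and we omit $I$ when $I=[m]$. These are essentially the stepped $\bT$-paths of \cite{GSZ1}. The $s_j$ are the {\it jumps}; zero jumps may be inserted or deleted at will. As in \cite[\S5.2]{GSZ1}, in terms of the {\it surrogate fields} $W_\alpha^\tau:=\Phi^\bT_{\tau*}W_\alpha$ one has
\begin{equation}\label{surr}
u=\Phi^{W_{\alpha_p}^{\tau_p}}_{s_p}\circ\cdots\circ\Phi^{W^{\tau_1}_{\alpha_1}}_{s_1}\circ\Phi^\bT_{\tau_0}\ ,\qquad\tau_j:=t_j+\cdots+t_p\ .
\end{equation}
The {\it length} of $u$ is $\sum t_j+\sum|s_j|$. Its {\it size} is
\[
|u|:=\sum t_j+\max_j\|s_1\mathbf e_{\alpha_1}+\cdots+s_j\mathbf e_{\alpha_j}\|_\infty\ ,
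\]
where $(\mathbf e_\alpha)$ is the standard basis of $\bR^m$. The size is subadditive under composition and does not exceed the length. A {\it deformation} of $u$ is a family of paths, equal to $u$ when the parameter is $0$, in which only the jumps vary.

Let $\Img_x(u)\subset\fg_I|_{u(x)}$ be the span of the derivatives of $u(x)$ with respect to the jumps. The $I$-path $u$ is {\it regular at $x$} if $\Img_x(u)=\fg_I|_{u(x)}$, that is, if the map from the jumps to the leaf is a submersion. The chain rule gives
\begin{equation}\label{chain}
\Img_x(v\circ u)=dv\big(\Img_x(u)\big)+\Img_{u(x)}(v)\ ,
\end{equation}
so a composition of $I$-paths is regular as soon as one factor is.

\begin{lem}\label{krener}
For every $x\in\cX$ there are $I$-paths of arbitrarily small length which are regular at $x$.
\end{lem}
\begin{proof}
Among the $I$-paths of length less than $\rho$ with $t_p>0$, take one for which $\dim\Img_x(u)$ is maximal. The map from the jumps to $u(x)$ then has locally constant rank, so its local image is a submanifold $\mathcal L$. Inserting a zero jump at a time $\tau\in(0,t_p)$ before the end adds the value of $W^\tau_\alpha$ to $\Img_x$. By maximality, $W^\tau_\alpha$ is tangent to $\mathcal L$ for all such $\tau$ and all $\alpha\in I$. Differentiating at $\tau=0$, we find that all fields $\ad^\ell_\bT W_\alpha$, and hence all fields of $\fg_I$, are tangent to $\mathcal L$.
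\end{proof}

Suppose that $\bT$ vanishes at a point $o$. An {\it $I$-loop} is an $I$-path which fixes $o$. It is {\it regular} if it is regular at $o$.

\subsection{A characterisation of the good sets}
We return to the fields \eqref{gen}, with $o=0$. Let $E_I:=\fg_I|_0$, so that $E=E_{[m]}$, and let $\cS_I$ be the germ at $0$ of the leaf of $\fg_I$. As a germ, $\cS_I=\cO_I\times\bR^I$. A path is a piecewise constant control together with a final value of $w$, and its size is its duration plus the sup norm of these control values. A loop acts on $\cN$ by $(q,w)\mapsto(q',w)$, where $q'$ is obtained from $q$ by solving $\dot q=f(q,w+w(t))$ for the duration of the loop. Therefore
\begin{equation}\label{conv}
\text{loops whose sizes tend to $0$ converge to $\Id$ in the $\cC^\infty$ topology near $0$.}
\end{equation}
The next proposition is a form of Grasse's theorem \cite{Gr}.

\begin{prop}\label{equiv}
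The following are equivalent:
\begin{itemize}
\item[(i)] $I$ is good;
\item[(ii)] for every $\rho>0$, the points $u(0)$, with $u$ an $I$-path and $|u|<\rho$, are dense in a neighbourhood of $0$ in $\cS_I$;
\item[(iii)] there are regular $I$-loops of arbitrarily small size.
\end{itemize}
\end{prop}
\begin{proof}
(i) implies (ii) because a measurable control is an $L^1$ limit of piecewise constant controls with the same bound, and the final value of $w$ can be set by the last jumps.

Assume (ii). Lemma \ref{krener}, applied to $-\bT$, gives a family of $I$-paths $u_s$ of arbitrarily small length, parameterised by their jumps, such that $s\mapsto u_s^{-1}(0)$ is a submersion into $\cS_I$. Its image is open and close to $0$, so $u_s^{-1}(0)=v(0)$ for some $s$ and some $I$-path $v$ with $|v|<\rho$. Differentiating $u_s(u_s^{-1}(0))=0$ shows that $u_s$ is regular at $v(0)$. Hence $u_s\circ v$ is a regular loop, and (iii) holds.

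Finally, (iii) implies (i) because a submersion is open and a solution can wait at the origin.
\end{proof}

\begin{rem}\label{remgood}
A regular loop can be perturbed to one with all $t_j>0$. If we then freeze all but $\dim E$ suitable jumps, \eqref{surr} parameterises a $\bT$-surrogate leaflet of maximal dimension, in the sense of \cite[\S7.2]{GSZ1}. Conversely, such a leaflet gives a regular loop. Thus $[m]$ is good exactly when the origin is $\bT$-good by means of leaflets with arbitrarily small times and control values.
\end{rem}

\subsection{The cone of variations}
Let $\cC_\rho$ be the closure of the set of vectors $v$ with the following property: there is a loop $h$ with $|h|<\rho$, and a continuous deformation $h_s$ of it, defined for small $s\geq0$, such that $h_s(0)=sv+o(s)$. This is a closed cone. Set $\cC:=\bigcap_{\rho>0}\cC_\rho$.

\begin{lem}\label{cone}
\begin{itemize}
\item[(1)] $\cC_\rho+\cC\subset\cC_\rho$. In particular, $\cC$ is a convex cone.
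\item[(2)] If $I$ is good, then $E_I\subset\cC$.
\item[(3)] If $E\subset\cC$, then $[m]$ is good.
\end{itemize}
\end{lem}
\begin{proof}
If $h_s$ and $h'_s$ have velocities $v$ and $v'$, then
\begin{equation}\label{add}
h'_{s'}\circ h_s(0)=s\,dh'_0(v)+s'v'+o(s+s')\ .
\end{equation}
Letting $|h'_0|\to0$ and using \eqref{conv} gives (1). Claim (2) follows from Proposition \ref{equiv}(iii).

For (3), let $v_0,\ldots,v_p$ be the vertices of a simplex of $E$ with $0$ in its interior. Composing $p+1$ deformations of loops of arbitrarily small size, as in \eqref{add}, we get a continuous map
\[
F(s)=\sum s_jv'_j+o(|s|)\ ,\qquad s_j\geq0\ ,
\]
with values in $\cS_{[m]}$ and with each $v'_j\in E$ as close to $v_j$ as we wish. There is then a continuous positively homogeneous map $s:E\to[0,\infty)^{p+1}$ with $\sum s_j(v)v_j'=v$. Identify $\cS_{[m]}$ with $E$ by a linear projection. Then $F(s(v))=v+o(|v|)$, and by Brouwer's Theorem the image of this map contains a neighbourhood of $0$. So Proposition \ref{equiv}(ii) holds.
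\end{proof}

\bigpart{PART II}
\section{Deformations of loops}\label{s3}

Given vector fields $X_1,\ldots,X_p$ and a small $\sigma\in\bR^p$, we write
\[
\Psi_\sigma:=\Phi^{X_p}_{\sigma_p}\circ\cdots\circ\Phi^{X_1}_{\sigma_1}\ .
\]
In general $\Psi_\sigma$ is not a path. We now show that, next to a suitable loop, it can be imitated by one.

\subsection{Loops that absorb the flows of a good set}
The first lemma holds for any real analytic family on a manifold $\cX$ with $\bT|_o=0$. We denote by $j^N$ the $N$-jet at $o$.

\begin{lem}\label{absorb}
Assume that there are regular $I$-loops of arbitrarily small size. Let $X_1,\ldots,X_p\in\fg_I$, $N\geq1$ and $\rho>0$. Then there is an $I$-loop $h$ with $|h|<\rho$, which has smooth deformations $h'_\sigma$ and $h''_\sigma$ through $I$-paths such that, for all small $\sigma$,
\[
j^Nh'_\sigma=j^N(h\circ\Psi_\sigma)\ ,\qquad j^Nh''_\sigma=j^N(\Psi_\sigma\circ h)\ .
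\]
\end{lem}
\begin{proof}
Let $\widehat\cX$ be the real analytic manifold of the $N$-jets at $o$ of local diffeomorphisms of $\cX$, and let $\iota:=j^N\Id$. Local diffeomorphisms of $\cX$ act on $\widehat\cX$ by left composition. So vector fields lift to $\widehat\cX$, and the lift preserves Lie brackets.

Take a regular $I$-loop $v$ with $|v|<\rho/2$. By the Implicit Function Theorem, each point near $o$ in the leaf of $o$ is sent to $o$ by a path $v'$ obtained by a small change of the jumps of $v$. Lemma \ref{krener}, applied to the lifted family, gives an $I$-path $u$ of arbitrarily small length whose lift is regular at $\iota$. Choose $v'$ with $v'(u(o))=o$ and set $h:=v'\circ u$. This is a loop, we may assume that $|h|<\rho$, and by \eqref{chain} its lift is regular at $\iota$.

The map from the jumps to the lifted leaf through $j^Nh$ is therefore a submersion. Both $j^N(h\circ\Psi_\sigma)$ and $j^N(\Psi_\sigma\circ h)$ lie in that leaf, because the lift of $\Psi_\sigma$ preserves each leaf and the lift of $h$ locally maps leaves onto leaves. A local section of the submersion gives the two deformations.
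\end{proof}

\subsection{Absorbing the flows of several good sets}
We return to \eqref{gen}. If the $X_j$ belong to different good sets, each loop distorts the flows absorbed by the others. The next lemma removes this distortion exactly at first order and makes it arbitrarily small at second order.

\begin{lem}\label{several}
Let $X_j\in\fg_{I_j}$, $1\leq j\leq p$, where each $I_j$ is good. Let $b^\nu$, $\nu\in\mathbb N$, be loops with $|b^\nu|\to0$. Then there are smooth deformations $G^\nu_\sigma$ of loops $G^\nu_0$, with $|G^\nu_0|\to0$, such that the paths $H^\nu_\sigma:=G^\nu_\sigma\circ b^\nu$ have the following properties at $(\sigma,y)=(0,0)$:
\begin{itemize}
\item[(1)] the linear part of $H^\nu_\sigma(y)$ is $dH^\nu_0\big(y+\sum_j\sigma_jX_j(0)\big)$;
\item[(2)] the $2$-jet of $(\sigma,y)\mapsto H^\nu_\sigma(y)$ converges to that of $(\sigma,y)\mapsto\Psi_\sigma(y)$.
\end{itemize}
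\end{lem}
\begin{proof}
We use induction on $p$. For $p=0$, take $G^\nu=\Id$ and use \eqref{conv}. Suppose that $H^\nu_{\sigma'}$ has been constructed for $\sigma'=(\sigma_1,\ldots,\sigma_{p-1})$. Lemma \ref{absorb} gives $I_p$-loops $h^\nu$ with $|h^\nu|\to0$ and deformations with $j^2h^\nu_s=j^2(\Phi^{X_p}_s\circ h^\nu)$.

Let $M$ be the differential at $0$ of $h^\nu\circ H^\nu_0$, and let $r=n+m$. Write its Cayley--Hamilton identity as $M^r=\sum_{i=1}^rc_iM^{r-i}$. As $\nu\to\infty$ we have $M\to\Id$, so the $c_i$ converge and the sum of their limits is $1$. Consider the path
\begin{equation}\label{CH}
\big(h^\nu_{c_r\sigma_p}\circ H^\nu_0\big)\circ\cdots\circ\big(h^\nu_{c_2\sigma_p}\circ H^\nu_0\big)\circ\big(h^\nu_{c_1\sigma_p}\circ H^\nu_{\sigma'}\big)\ .
\end{equation}
It begins with $b^\nu$, and for $\sigma=0$ it is a loop whose size tends to $0$. Its linear part is
\[
M^r\Big(y+\sum_{j<p}\sigma_jX_j(0)\Big)+\sigma_p\sum_{i=1}^rc_iM^{r-i}X_p(0)=M^r\Big(y+\sum_{j\leq p}\sigma_jX_j(0)\Big)\ .
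\]
By \eqref{conv}, its $2$-jet converges to that of $\Phi^{X_p}_{\sigma_p}\circ\Psi_{\sigma'}$. So \eqref{CH} is the required $H^\nu_\sigma$.
\end{proof}

\subsection{Even deformations}
For $L\subset[m]$ and $\ve\in\bR^L$, set $\ve^L:=\prod_{\alpha\in L}\ve_\alpha$. A jet is called {\it even} if it is even in each of the variables $\ve_\alpha$ separately. By a {\it bracket} we mean a generator or an iterated Lie bracket of generators. Its {\it controls} are the indices $\alpha$ of those generators. The following lemma is proved in Appendix \ref{appA}.

\begin{lem}\label{even}
Let $K,L\subset[m]$ be disjoint, with $K$ good. Let $Y$ be a bracket with controls in $K\cup L$, in which each element of $L$ occurs exactly once. For all $N\geq1$ and $\rho>0$ there are a number $\theta\neq0$ and smooth deformations $g_\ve$, $g'_\ve$, $\ve\in\bR^L$, of loops of size less than $\rho$, such that:
\begin{itemize}
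\item[(1)] if $J\subset L$ and $\ve\in\bR^J$, then $g_\ve$ is a $(K\cup J)$-path;
\item[(2)] the $N$-jet at $(0,0)$ of $(\ve,y)\mapsto g_\ve(y)$ is even;
\item[(3)] $g'_\ve(y)$ and $g_\ve\circ\Phi^Y_{\theta\ve^L}(y)$ have the same $N$-jet at $(\ve,y)=(0,0)$.
\end{itemize}
\end{lem}

\section{A criterion for goodness}\label{s4}

\subsection{The criterion and the proof of Theorem A}

\begin{definition}\label{adm}
A bracket $Y$ is {\it admissible} if its set of controls is either good or a disjoint union $K\cup L$ such that, for some $d\in\{1,2,3,4\}$:
\begin{itemize}
\item[(a)] $|L|=2d-1$, and each element of $L$ occurs exactly once in $Y$;
\item[(b)] $K\cup J$ is good for every $J\subset L$ with $|J|\leq d-1$.
\end{itemize}
\end{definition}

\begin{theo}\label{crit}
If $Y$ is an admissible bracket of the system \eqref{sys}, then $\pm Y(0)\in\cC$. Consequently, if $E$ is spanned by values of admissible brackets, then $[m]$ is good.
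\end{theo}

We first deduce Theorem A, and prove Theorem \ref{crit} in the next subsection.

\begin{proof}[Proof of Theorem A]
Let $k=\fh(\mu)$. It suffices to show that every bracket $Y$ of at most $\mu$ generators is admissible. This is clear if $Y$ has at most $k$ different controls. Otherwise it has $k+d$ of them, with $1\leq d\leq\mu-k\leq4$. Since $\mu\leq2k+1$, the number of those which occur exactly once is at least $2(k+d)-\mu\geq2d-1$. Let $L$ consist of $2d-1$ of them, and let $K$ consist of the remaining controls of $Y$. Then $|K|+d-1=k$, so (b) holds.
\end{proof}

\subsection{Proof of Theorem \ref{crit}}
The second claim follows from the first by Lemma \ref{cone}. That lemma also covers the case in which the controls of $Y$ form a good set. So let $K$, $L$, $d$ be as in Definition \ref{adm}, and write $L$ as a disjoint union
\[
L=A\cup B\cup\{c\}\ ,\qquad|A|=|B|=d-1\ .
\]
Fix a small $\rho>0$ and take $g_\ve$, $g'_\ve$, $\theta$ from Lemma \ref{even} with $N=8$. Let $M$ be the differential of $g_0$ at $0$. Give weight $1$ to the variables $\ve_\alpha$, $\alpha\in A\cup B$, and weight $2$ to $\ve_c$. Then $\ve^L$ has weight $2d\leq8$. We first cancel the terms of $g_\ve(0)$ of weight less than $2d$ by means of flows, and then replace those flows by paths.

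\smallskip
{\it Step 1: balanced germs.} Call a smooth germ $x:(\bR^L,0)\to(\cN,0)$ {\it balanced} if its $8$-jet is even and it maps $\bR^J$ into $\cS_{K\cup J}$ for every $J\subset L$. Denote its Taylor series by $\sum x_\beta\ve^\beta$. We use the following property.
\begin{itemize}
\item[$(*)$] {\it If $x$ is balanced and has no terms of weight less than $a$, then $x_\beta\in E_{K\cup\supp\beta}$ whenever $\ve^\beta$ has weight less than $2a$.}
\end{itemize}
To see this, restrict $x$ to $\bR^J$ with $J=\supp\beta$. The germ $\cS_{K\cup J}$ is the graph, over $E_{K\cup J}$, of a map which vanishes to second order. So the component of $x|_{\bR^J}$ transverse to $E_{K\cup J}$ has no terms of weight less than $2a$.

\smallskip
{\it Step 2: the terms of weight two.} The germ $g_\ve(0)$ is balanced. By $(*)$, for $\alpha\in A\cup B$ its coefficient $v_\alpha$ of $\ve_\alpha^2$ lies in $E_{K\cup\{\alpha\}}$. This space is invariant under $M$, since $g_0$ is a $K$-loop. Choose $X_\alpha\in\fg_{K\cup\{\alpha\}}$ with
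\[
X_\alpha(0)=-M^{-1}v_\alpha\quad(\alpha\in A)\ ,\qquad X_\alpha(0)=-v_\alpha\quad(\alpha\in B)\ .
\]
Let $\Psi^A_\ve$ and $\Psi^B_\ve$ be the compositions, in a fixed order, of the flows $\Phi^{X_\alpha}_{\ve_\alpha^2}$ over $\alpha\in A$ and over $\alpha\in B$. Then
\[
x(\ve):=\Psi^B_\ve\circ g_\ve\circ\Psi^A_\ve(0)
\]
is balanced and has no terms of weight less than $4$.

\smallskip
{\it Step 3: the other terms of weight less than $2d$.} Let $\ve^\beta$ run through the non-constant even monomials of weight less than $2d$. Each of them has $|\supp\beta|\leq d-1$, so $K\cup\supp\beta$ is good. By $(*)$ with $a=4$, there is $X_\beta\in\fg_{K\cup\supp\beta}$ with $X_\beta(0)=-x_\beta$. Form $\Psi_\sigma$ from these fields, set $\sigma(\ve):=(\ve^\beta)_\beta$, where we discard the $\beta$ of weight less than $4$, and let
\[
\bar x(\ve):=\Psi_{\sigma(\ve)}\big(x(\ve)\big)\ .
\]
This germ is balanced, because on $\bR^J$ only the flows with $\supp\beta\subset J$ are present. Both $\sigma(\ve)$ and $x(\ve)$ start at weight at least $4$. Hence $\bar x(\ve)$ differs from
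\[
\lambda(\ve):=x(\ve)+\sum_\beta\ve^\beta X_\beta(0)
\]
by terms of weight at least $8\geq2d$. So neither $\lambda$ nor $\bar x$ has terms of weight less than $2d$.

By $(*)$, each coefficient $\bar x_\beta$ of weight $2d$ lies in $E_{K\cup\supp\beta}$. An even monomial of weight $2d$ which contains $\ve_c$ contains at most $d-2$ other variables, so for such a monomial $K\cup\supp\beta$ is good. Now fix $\kappa\in\bR$ and restrict to the curve
\begin{equation}\label{curve}
\ve_\alpha=t\quad(\alpha\in A\cup B)\ ,\qquad\ve_c=\kappa t^2\ ,\qquad t\geq0\ .
\end{equation}
We obtain
\begin{equation}\label{xbar}
\bar x=t^{2d}\big(v_o+v(\kappa)\big)+o(t^{2d})\ ,\qquad v(\kappa)\in\sum_{I\ \mathrm{good}}E_I\ ,
\end{equation}
where $v_o$ does not depend on $\kappa$.

\smallskip
{\it Step 4: from flows to paths.} The set $K\cup A$ is good and $\Psi^A_\ve(0)\in\cS_{K\cup A}$. So a regular $(K\cup A)$-loop of size less than $\rho$ has a smooth deformation $a_\ve$ with $a_\ve(0)=\Psi^A_\ve(0)$. The set $K\cup B$ is also good. So Lemma \ref{absorb} gives loops $b^\nu$ with $|b^\nu|\to0$ and smooth deformations with $j^8b^\nu_\ve=j^8(b^\nu\circ\Psi^B_\ve)$. Apply Lemma \ref{several} to the loops $b^\nu$ and the fields $X_\beta$, and set
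\[
F^\nu_\ve:=G^\nu_{\sigma(\ve)}\circ b^\nu_\ve\circ g'_\ve\circ a_\ve\ .
\]
For large $\nu$ this is a deformation of a loop of size less than $3\rho$.

Fix $\nu$ and let $t\to0$ along \eqref{curve}, where $\ve^L=\kappa t^{2d}$. Replacing a factor by a map with the same $8$-jet causes an error $O(t^9)$. By Lemma \ref{even}(3),
\begin{equation}\label{F}
F^\nu_\ve(0)=H^\nu_{\sigma(\ve)}\big(x(\ve)\big)+t^{2d}\kappa\theta\,dH^\nu_0\big(MY(0)\big)+o(t^{2d})\ .
\end{equation}
Let $Q^\nu$ and $Q$ be the quadratic parts of $H^\nu_\sigma(y)$ and $\Psi_\sigma(y)$ as functions of $(\sigma,y)$. Since $\sigma(\ve)$ and $x(\ve)$ are $O(t^4)$, Lemma \ref{several}(1) gives
\[
H^\nu_{\sigma}(x)=dH^\nu_0(\lambda)+Q^\nu(\sigma,x)+O(t^{12})\ ,\qquad\bar x=\lambda+Q(\sigma,x)+O(t^{12})\ .
\]
Here $\lambda=O(t^{2d})$ and the quadratic terms are $O(t^8)$. Thus $F^\nu_\ve(0)=t^{2d}v^\nu+o(t^{2d})$ for some vector $v^\nu$. Taking $s=t^{2d}$ as parameter, we see that $v^\nu\in\cC_{3\rho}$ for large $\nu$. By Lemma \ref{several}(2), $dH^\nu_0\to\Id$ and $Q^\nu\to Q$. Together with \eqref{xbar} and \eqref{F}, this yields
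\[
v_o+v(\kappa)+\kappa\theta MY(0)=\lim_{\nu\to\infty}v^\nu\in\cC_{3\rho}\ .
\]

By Lemma \ref{cone}(1) and (2), we may subtract $v(\kappa)$. Dividing by $|\kappa\theta|$ and letting $\kappa\to\pm\infty$, we get $\pm MY(0)\in\cC_{3\rho}$. Finally, $M\to\Id$ as $\rho\to0$ by \eqref{conv}. The cones $\cC_\rho$ are closed and nested, so $\pm Y(0)\in\cC$. \qed

\bigpart{PART III}
\section{The number $\fh(\mu)$ cannot be lowered}\label{s5}

\subsection{The depths $2\leq\mu\leq8$}
Let $m=\lfloor\mu/2\rfloor=\fh(\mu)$ and consider
\[
\dot x_i=w^i\quad(1\leq i\leq m)\ ,\qquad\dot z=(x_1\cdots x_m)^2\ .
\]
Here $W_i^{(1)}=-\partial/\partial x_i$ and $W^{(2)}_1=2x_1(x_2\cdots x_m)^2\,\partial/\partial z$. So $\partial/\partial z$ is a multiple of a bracket of $2m\leq\mu$ generators. Every proper subset of $[m]$ is good, since the corresponding subsystem has $z\equiv0$. The system is not small time locally controllable, since $\dot z\geq0$. This proves Theorem B for $\mu\leq8$.

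\subsection{A system for the depths $\mu\geq9$}
From now on $m=\mu\geq9$ and $k:=\mu-5=\fh(\mu)-1$. Let $\Lambda$ be the set of the indices $(e,\gamma)$, where $e\subset[\mu]$ has two elements and $\gamma\in\{0,1,2\}^{[\mu]\setminus e}$. Such an index is {\it large} if $|e\cup\supp\gamma|>k$. Set $D:=|\Lambda|$ and $r:=108\mu$, and fix a bijection $\ell:\Lambda\to\{1,\ldots,D\}$.

Each control drives a chain of integrators
\begin{equation}\label{e1}
\dot x_{i,j}=x_{i,j+1}\quad(0\leq j<D+r)\ ,\qquad\dot x_{i,D+r}=w^i\ .
\end{equation}
We use the abbreviations
\[
x_i:=x_{i,0}\ ,\quad y_i:=x_{i,D+r}\ ,\quad R_i:=\sum_{j=0}^Dx_{i,j}^2\ ,\quad P_j:=x_{1,j}\,x_2\cdots x_\mu\quad(0\leq j\leq D)\ ,
\]
and $R_e:=R_iR_j$, $y_e:=y_iy_j$ for $e=\{i,j\}$. The other states are $\eta_{e,\gamma}$, $(e,\gamma)\in\Lambda$, and $z$, with
\begin{align}
\dot\eta_{e,0}&=R_e-y_e^{2r}+P_{\ell(e,0)}\ ,\label{e2}\\
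\dot\eta_{e,\gamma}&=\sum_{l\in\supp\gamma}\gamma_l\,y_l^2\,\eta_{e,\gamma-\mathbf e_l}+P_{\ell(e,\gamma)}\qquad(\gamma\neq0)\ ,\label{e3}\\
\dot z&=\sum_{(e,\gamma)\ \mathrm{large}}\eta_{e,\gamma}^2+\sum_{|J|=k+1}\ \prod_{l\in J}y_l^2+P_0\ .\label{e4}
\end{align}

The mechanism is as follows. To decrease $z$ one must use all controls at once, and this makes every $R_e$ positive. As in Jakubczyk's example \cite{Su1}, the effect of $R_e$ in \eqref{e2} can be undone by fast oscillations, for which the $y_i$, $i\in e$, are comparatively large. By \eqref{e3}, a state $\eta_{e,0}$ which is waiting to be corrected records the oscillations of the other controls. Once it has recorded too many of them, $z$ increases. The terms $P_j$ also keep the depth low.

Theorem B for $\mu\geq9$ follows from the next lemma, which is proved in Appendix \ref{appB}, together with Propositions \ref{subgood} and \ref{bad}.

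\begin{lem}\label{depth}
The system \eqref{e1}--\eqref{e4} satisfies the Lie algebra rank condition and has depth at most $\mu$.
\end{lem}

\subsection{The subsystems with at most $\mu-5$ controls}

\begin{prop}\label{subgood}
For the system \eqref{e1}--\eqref{e4}, every $I$ with $|I|\leq k$ is good.
\end{prop}
\begin{proof}
Let $V_I$ be the coordinate subspace of the $w^i$ and $x_{i,j}$ with $i\in I$ and of the $\eta_{e,\gamma}$ with $e\cup\supp\gamma\subset I$. The fields $\bT$ and $W_i$, $i\in I$, are tangent to it, so $E_I\subset V_I$. It suffices to find $I$-loops $h$ of arbitrarily small size with $\Img_0(h)=V_I$. Write $\partial_{e,\gamma}$ for $\partial/\partial\eta_{e,\gamma}$.

Fix a non-zero piecewise constant function $\omega$ on $[0,1]$, orthogonal to the polynomials of degree at most $D+r$. The control $\kappa\,\omega(t/\lambda)$, $t\in[0,\lambda]$, steers the chain \eqref{e1} from $0$ to $0$. Used for $w^l$ alone, it gives a loop. The {\it mass} $a_l=\int y_l^2\,dt$ of this loop takes all small positive values as $\kappa$ varies.

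Now use the same control for both elements of a pair $e\subset I$. All states return to $0$ except $\eta_{e,0}$, whose final value is
\[
c_1(\lambda)\,\kappa^4\lambda^{4r+5}-c_2\,\kappa^{4r}\lambda^{4r+1}\ .
\]
Here $c_2>0$, and $c_1(\lambda)$ has a finite positive limit as $\lambda\to0$. As a function of $\kappa$, this expression has a simple positive zero, which tends to $0$ with $\lambda$. Thus there are $e$-loops $h_e$ of arbitrarily small size with $\partial_{e,0}\in\Img_0(h_e)$.

By \eqref{e3}, the differential of an $I$-loop with masses $a=(a_l)$ sends $\partial_{e,0}$ to $\sum_\gamma a^\gamma\partial_{e,\gamma}$. Distinct monomials are linearly independent on open sets. So, as $a$ runs through any non-empty open subset of $\bR^I$, these vectors span the space $Z_e$ generated by the $\partial_{e,\gamma}$ which lie in $V_I$.

Start with a short loop $h$ consisting only of zero jumps, placed at $D+r+2$ distinct times for each $i\in I$. By a Vandermonde determinant, $\Img_0(h)$ is the space of the coordinates $w^i$, $x_{i,j}$, $i\in I$. Suppose that $Z_e\not\subset\Img_0(h)$ for some $e\subset I$. Replace $h$ by $h\circ h'\circ h_e$, where $h'$ is a composition of small loops with one control each. By \eqref{chain}, a suitable choice of the masses of $h'$ strictly enlarges $\Img_0(h)$. After at most $D$ such steps, $\Img_0(h)=V_I$.
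\end{proof}

\subsection{The obstruction to controllability}
The next lemma explains the choice $k=\mu-5$. What matters in it is that $2/9<1/4$.

\begin{lem}\label{pair}
Let $A,B\subset[\mu]$ have $\mu-5$ elements each, and let $c_1,\ldots,c_\mu\in(0,1]$ have product $\delta$. Then there is a pair $\{i,j\}$, contained neither in $A$ nor in $B$, with $c_ic_j\geq\delta^{2/9}$.
\end{lem}
\begin{proof}
Call a pair {\it free} if it is contained neither in $A$ nor in $B$. Let $C$ be the complement of $A\cup B$ and $p=|C|$. Then $|A\setminus B|=|B\setminus A|=5-p$ and $|A\cap B|=\mu-10+p$. Match $A\setminus B$ with $B\setminus A$, and match as many elements of $C$ as possible with distinct elements of $A\cap B$. All these pairs are free.

If $\mu\geq10$ we get five disjoint pairs, and one of them has $c_ic_j\geq\delta^{1/5}\geq\delta^{2/9}$. If $\mu=9$ we get four disjoint pairs and one remaining element $l\in C$. Take three of the pairs twice each, together with the three pairs contained in the union of the fourth with $\{l\}$. These nine free pairs cover each index exactly twice, so one of them has $c_ic_j\geq\delta^{2/9}$.
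\end{proof}

\begin{prop}\label{bad}
There is $T_o>0$ with the following property. Consider a solution of \eqref{e1}--\eqref{e4} on $[0,T]$, $T\leq T_o$, which starts at the origin and has measurable controls with $\|w\|_\infty\leq1$. If all states other than $z$ vanish at time $T$, then $z(T)\geq0$. In particular, the system is not small time locally controllable.
\end{prop}
\begin{proof}
Extend the controls and all states other than $z$ by zero outside $[0,T]$. Then \eqref{e1}--\eqref{e3} hold on $\bR$, and each $y_l$ is $1$-Lipschitz. Take $T_o\leq1$ so small that all $|x_{i,j}|$ and $R_i$ are at most $1$. The letters $c$, $C$ denote positive constants which depend only on $\mu$. Set
\[
\delta:=\max_t\prod_i\sqrt{R_i(t)}\ ,\qquad\Theta:=\Big(\sum_{(e,\gamma)\ \mathrm{large}}\eta_{e,\gamma}^2\Big)^{1/2}\ ,\qquad a_l(t):=\int_{-\infty}^ty_l^2\ ,
\]
and let the maximum be attained at $t_o$. Then $|P_j|\leq\delta$ for all $j$, and $\delta$ is uniformly small when $T_o$ is small. By \eqref{e4}, we may assume that $\delta>0$, and it suffices to prove
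\begin{equation}\label{goal}
\int_\bR\Big(\Theta^2+\sum_{|J|=k+1}\ \prod_{l\in J}y_l^2\Big)dt\geq\delta\ .
\end{equation}

Let $\tau:=\delta^{1/r}$. Suppose that $|y_l(t_o)|\geq4\tau$ for $k+1$ indices $l$. Then the interval $[t_o,t_o+\tau]$ contributes at least $\tau^{2k+3}\geq\delta$ to \eqref{goal}. So we may assume that there are at most $k$ such indices.

\smallskip
{\it Step 1: the choice of a pair.} For each $l$, let $t_l\in[t_o,\infty]$ be the first time, from $t_o$ on, at which $|y_l|\geq4\tau$. Let $B$ consist of $k$ indices with the smallest $t_l$, and let $t_+:=\max_{l\in B}t_l$. If $t_+<\infty$, set $J_+:=[t_++2\tau,t_++3\tau]$ and $B^*:=B$. Otherwise set $J_+:=[T+2\tau,T+3\tau]$ and $B^*:=\emptyset$. By the Lipschitz bound, every $t\in J_+$ satisfies
\begin{equation}\label{fw}
|y_j|\leq7\tau\ \text{ on }[t_o,t]\quad(j\notin B)\ ,\qquad a_l(t)-a_l(t_o+\tau)\geq\tau^3\quad(l\in B^*)\ .
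\end{equation}
For the first inequality, note that $|y_j(t_o)|<4\tau$ for $j\notin B$. For the second, note that $|y_l|\geq2\tau$ on $[t_l+\tau,t_l+2\tau]$. The same construction backwards in time gives a set $A$ with $k$ elements, a set $A^*\in\{A,\emptyset\}$ and an interval $J_-$ of length $\tau$ to the left of $t_o$. Every $s\in J_-$ satisfies
\begin{equation}\label{bw}
|y_j|\leq7\tau\ \text{ on }[s,t_o]\quad(j\notin A)\ ,\qquad a_l(t_o)-a_l(s)\geq\tau^3\quad(l\in A^*)\ ,
\end{equation}
and $J_-\subset(-\infty,0)$ if $A^*=\emptyset$.

By Lemma \ref{pair}, there is a pair $e$, contained neither in $A$ nor in $B$, with $R_e(t_o)\geq\delta^{4/9}$. Fix any $s\in J_-$ and $t\in J_+$. By \eqref{fw} and \eqref{bw}, on $[s,t]$ we have $|y_e|\leq7\tau$, and hence $y_e^{2r}\leq C\delta^2$.

\smallskip
{\it Step 2: a lower bound.} Consider the polynomial in the variables $\xi_l$, $l\notin e$,
\[
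\phi(\xi):=\prod_{l\in B^*\setminus e}\big(a_l(t)-\xi_l\big)\prod_{l\in A^*\setminus e}\big(\xi_l-a_l(s)\big)\ .
\]
It has degree at most $2$ in each variable. The function $\phi(a(\cdot))$ takes values in $[0,1]$ on $[s,t]$, and it is at least $\tau^{6k}$ on $[t_o,t_o+\tau]$.

The function $R_e\geq0$ is of class $\cC^r$, with $r$-th derivative bounded by $C$. So on $[t_o,t_o+\tau]$ it differs from its Taylor polynomial of degree $r-1$ at $t_o$ by at most $C\tau^r=C\delta$. All norms on the polynomials of that degree are equivalent. After rescaling the interval, this gives $\int_{t_o}^{t_o+\tau}R_e\geq c\tau R_e(t_o)-C\tau\delta$. Therefore
\begin{equation}\label{low}
\int_s^t\phi(a(t'))\,(R_e-y_e^{2r})(t')\,dt'\geq c\,\tau^{6k+1}\delta^{4/9}-C\delta\ .
\end{equation}

\smallskip
{\it Step 3: an upper bound.} For $\bar t\in\bR$ define the moments
\[
m_\gamma(\bar t):=\int_{-\infty}^{\bar t}\big(a(\bar t)-a(t')\big)^\gamma(R_e-y_e^{2r})(t')\,dt'\ .
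\]
They solve \eqref{e2} and \eqref{e3} with the terms $P_j$ removed. By Gronwall's Lemma, $|m_\gamma-\eta_{e,\gamma}|\leq C\delta$ on $\bR$. Expand $\phi(\xi)=\sum_\gamma\phi_\gamma\,(a(t)-\xi)^\gamma$, where $|\phi_\gamma|\leq C$. Then
\begin{equation}\label{mom}
\int_{-\infty}^t\phi(a(t'))\,(R_e-y_e^{2r})(t')\,dt'=\sum_\gamma\phi_\gamma\,m_\gamma(t)\ .
\end{equation}
If $B^*=B$, then $\phi_\gamma\neq0$ only when $\supp\gamma\supset B\setminus e$. Since $e\not\subset B$, all these indices $(e,\gamma)$ are large. If $B^*=\emptyset$, then $t>T$ and all $\eta_{e,\gamma}(t)$ vanish. In both cases \eqref{mom} has absolute value at most $C(\Theta(t)+\delta)$. Expanding $\phi$ at $a(s)$ instead bounds the integral over $(-\infty,s]$ by $C(\Theta(s)+\delta)$.

\smallskip
{\it Step 4: conclusion.} The left side of \eqref{low} is the difference of the two integrals of Step 3. Also $\tau^{6k+1}\delta^{4/9}\geq\delta^{1/2}$, because $(6k+1)/r<1/18$. So, if $T_o$ is small,
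\[
\Theta(s)+\Theta(t)\geq c\,\tau^{6k+1}\delta^{4/9}\qquad\text{for all }s\in J_-\ ,\ t\in J_+\ .
\]
Hence $\Theta$ is at least half of the right side on the whole of $J_-$ or on the whole of $J_+$. It follows that
\[
\int_\bR\Theta^2\,dt\geq c\,\delta^{\frac89+\frac{12k+3}{r}}\ .
\]
The exponent is less than $1$, because $12k+3<12\mu=r/9$. This proves \eqref{goal} for small $T_o$.
\end{proof}

\section{Consequences and open problems}\label{s6}

For $\mu\leq3$, Theorem A involves only subsystems with one control. Thus a system \eqref{sys} of depth at most three which satisfies the rank condition is small time locally controllable if each of its scalar-input subsystems is so within its own orbit. Any result on scalar-input systems can be used to check this, and a different one may be used for each control. For $\mu\leq5$, pairs of controls suffice. The hypothesis of Theorem A is not necessary, as $\dot q=(w^1)^2+w^2$ shows.

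Theorem \ref{crit} places no bound on the number of occurrences of the controls in $K$. For the generators \eqref{gen} at an equilibrium, the two criteria of \cite[\S\S7.3, 7.4]{GSZ1} correspond to its case $d=1$, with $K$ empty or consisting of one control whose subsystem has depth one. The bound $d\leq4$ in Definition \ref{adm} is sharp. Indeed, if $d=5$ were allowed, every bracket of at most $\mu$ generators of \eqref{e1}--\eqref{e4} would be admissible.

Our proofs repeat the same loop several times, so they use both the autonomy of the system and the equilibrium. Good points are defined in \cite{GSZ1} along arbitrary solutions of time-dependent systems. Theorem B gives a lower bound for the corresponding Helly number, but we do not know whether Theorem A holds in that generality.

\appendix
\bigpart{APPENDIX}

\section{The proof of Lemma \ref{even}}\label{appA}

On $\bR^L\times\cN$ consider the family formed by $\bT$, the fields $W_\alpha$ with $\alpha\in K$, and the fields $\ve_\alpha W_\alpha$ with $\alpha\in L$. The functions $\ve_\alpha$ are constant along all these fields. So the Lie algebra $\fg_{K\cup L}$ of the new family contains $\ve^LY$, and its value at $(0,0)$ is $\{0\}\times E_K$. In particular, a regular $K$-loop is a regular loop of the new family.

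A path of the new family has the form $(\ve,y)\mapsto(\ve,g_\ve(y))$, where $g_\ve$ is a deformation which satisfies (1). Apply Lemma \ref{absorb} to the single field $\ve^LY$, and fix a small value $\theta\neq0$ of the parameter. This gives $g_\ve$ and $g'_\ve$ which satisfy (1) and (3), with $g_0$ and $g'_0$ loops of arbitrarily small size. Properties (1) and (3) persist under the replacement
\begin{equation}\label{rep}
g_\ve\ \rightsquigarrow\ g_{\lambda_r\ve}\circ\cdots\circ g_{\lambda_1\ve}\circ g_\ve\ ,\qquad g'_\ve\ \rightsquigarrow\ g_{\lambda_r\ve}\circ\cdots\circ g_{\lambda_1\ve}\circ g'_\ve\ ,
\end{equation}
where the $\lambda_j\in\bR^L$ act componentwise. We obtain (2) by finitely many such replacements.

Suppose that all terms of $g_\ve(y)$ of total degree less than $\ell$ in $(\ve,y)$ are even. This holds for $\ell=1$. For a multi-index $\beta$ with some odd entry, let $\ve^\beta p_\beta(y)$ be the corresponding part of total degree $\ell$. Thus $p_\beta$ is a homogeneous polynomial map of degree $\ell-|\beta|$. Let $M$ be the differential of $g_0$ at $0$, and set $\lambda_0:=(1,\ldots,1)$.

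After the replacement \eqref{rep}, the terms of degree less than $\ell$ are still even. A term of degree $\ell$ which is not even can arise only from such a term in one factor, composed with the linear maps $M$ of all other factors. So $p_\beta$ is replaced by
\begin{equation}\label{pb}
\sum_{j=0}^r\lambda_j^\beta\,M^{r-j}\circ p_\beta\circ M^j=M^r\circ\sum_{j=0}^r\lambda_j^\beta\,\mathcal A^jp_\beta\ ,\qquad\mathcal Ap:=M^{-1}\circ p\circ M\ .
\end{equation}
In particular, those $p_\beta$ which vanish remain zero.

Now fix one $\beta$. The operator $\mathcal A$ is invertible on the finite-dimensional space of homogeneous polynomial maps of degree $\ell-|\beta|$. Let $r$ be the dimension of that space. By the Cayley--Hamilton Theorem, $\sum_{j=0}^rc_j\mathcal A^j=0$ for some real numbers $c_j$ with $c_0=1$. Since $\beta$ has an odd entry, we can choose the $\lambda_j$ so that $\lambda_j^\beta=c_j$. Then \eqref{pb} vanishes.

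We treat in this way all such $\beta$, successively for $\ell=1,\ldots,N$. The total number of factors is bounded in terms of $n$, $m$ and $N$. So the final loops have size less than $\rho$ if the initial ones are small enough. \qed

\section{The proof of Lemma \ref{depth}}\label{appB}

Let $E^{(\mu)}$ be the span of the values at $0$ of the brackets of at most $\mu$ generators. The linearisation of the system at the origin consists of the chains \eqref{e1}. So the generators alone span the directions of all $w^i$ and $x_{i,j}$. Denote the remaining coordinate vectors by $\partial_0=\partial/\partial z$ and $\partial_{\ell(e,\gamma)}=\partial/\partial\eta_{e,\gamma}$.

Fix a small $T>0$. Let $\omega_1,\ldots,\omega_\mu$ be piecewise constant functions on $[0,T]$, orthogonal to the polynomials of degree at most $D+r$. Let $u_\ve$ be the path with controls $w^i=\ve_i\omega_i$ and final value $w=0$. We compute modulo the ideal $(\ve_1^2,\ldots,\ve_\mu^2)$. All terms on the right sides of \eqref{e2}--\eqref{e4} then vanish, except the $P_j$. Hence
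\[
u_\ve(0)\equiv\ve_1\cdots\ve_\mu\,v\ ,\qquad v:=\sum_{j=0}^D\Big(\int_0^TP_j\,dt\Big)\partial_j\ ,
\]
where the $P_j$ are computed with the controls $\omega_i$.

On the other hand, \eqref{surr} and the Campbell--Hausdorff formula give
\[
u_\ve(0)\equiv\exp\Big(\sum_{\emptyset\neq J\subset[\mu]}\ve^JZ_J\Big)(0)\ ,
\]
where $Z_J$ is a linear combination of Lie brackets of $|J|$ surrogate fields. The coefficient of $\ve^J$ on the right is $Z_J(0)$ plus terms which vanish if $Z_{J'}(0)=0$ for all $J'\subsetneq J$. By induction on $|J|$, we get $Z_J(0)=0$ for $J\neq[\mu]$, and $Z_{[\mu]}(0)=v$. The value at $0$ of a bracket of $\mu$ surrogate fields $W^{\tau_i}_{\alpha_i}$ is real analytic in the $\tau_i$, and its Taylor coefficients lie in $E^{(\mu)}$. Therefore $v\in E^{(\mu)}$.

It remains to show that the vectors $v$ span $\langle\partial_0,\ldots,\partial_D\rangle$. If a covector $(c_j)$ annihilates all of them, then
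\[
\int_0^T\Big(\sum_{j=0}^Dc_j\frac{d^jx_1}{dt^j}\Big)x_2\cdots x_\mu\,dt=0
\]
for all choices of the $\omega_i$. These functions are $L^1$-dense among the functions with the same vanishing moments. So the identity holds for all $x_1,\ldots,x_\mu\in\cC^\infty_c(0,T)$. Then $\sum c_j\,d^jx_1/dt^j=0$ for every test function $x_1$, and all $c_j$ vanish. \qed

\end{document}
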